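# Linear convergence of proximal-stabilized semidefinite programming is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**
The primal–dual proximal point method with fixed regularization is the outer iteration of proximal-stabilized interior point methods for Semidefinite Programming (SDP). For any common positive rational value of the two regularization parameters, we construct a single linear SDP on which no algorithm can decide whether this method converges linearly from a given rational starting point. The SDP is block diagonal, has rational data, is primal and dual strictly feasible, and has a unique solution, which is not strictly complementary. The iterates simulate a counter machine. Their distance to the solution decays geometrically if the machine runs forever, and is not summable if it halts. The outcome survives small block-diagonal perturbations of the starting point and of the steps, provided the latter decay at a sufficiently fast geometric rate. On a second SDP, it is undecidable whether the limit is maximally complementary. For solvable linear programs, in contrast, we prove that the exact iterates identify the supports of their limit in finitely many steps, with no nondegeneracy assumption.

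**Keywords** Semidefinite programming · Proximal point methods · Primal–dual regularization · Linear convergence · Undecidability

**Mathematics Subject Classification** 90C22 · 90C05 · 90C60 · 65K05 · 03D35

## 1 Introduction

Primal–dual regularization is a standard way of protecting Interior Point Methods (IPMs) against dependent constraints and ill-conditioned Newton systems [1, 6, 10]. When the regularization terms are read as proximal terms, they need not be driven to zero, because the Proximal Point Method (PPM) [22] recovers a solution of the original problem anyway.

The price is an outer iteration, whose speed governs the cost of an accurate solution. In linear and convex quadratic programming this iteration converges linearly. In Semidefinite Programming (SDP) it may or may not, and much recent work seeks conditions that separate the two cases.

This work shows that no effective condition separates them exactly.

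### 1.1 Motivations and problem statement

We consider the pair

$$\min\{C\bullet X:\ \mathscr AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ S(y):=C-\mathscr A^Ty\succeq0\}.\tag{1}$$

Given $\rho,\delta>0$, the PPM maps $z=(X,y)$ to the unique $\mathscr P(z)=(X^+,y^+)$ such that

$$\begin{gathered}S^+:=S(y^+)+\rho(X^+-X)\succeq0,\qquad X^+\succeq0,\qquad X^+S^+=0,\\ \mathscr AX^++\delta(y^+-y)=b.\end{gathered}\tag{2}$$

The method PS-SDP-IPM of Cipolla and Gondzio [4] keeps $\rho,\delta$ fixed and evaluates $\mathscr P$ inexactly by an IPM. Their complexity analysis concerns the inner solver, and leaves the rate of the outer iteration open. They also observe that late sub-problems are very cheap, and attribute this to the closeness of consecutive sub-problems. This raises two questions.

- (Q1) For which data and starting points does the outer iteration converge linearly?
- (Q2) Do the solutions of the sub-problems eventually settle on one face of the cone?

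### 1.2 Contribution and related literature

Our main result is that (Q1) has no algorithmic answer (Theorem 1 and Corollary 1). Let $\rho=\delta$ be rational. For every counter machine we construct a rational SDP and rational starting points $z^0,z^1,\dots$ such that the PPM converges linearly from $z^\nu$ exactly when the machine does not halt on input $\nu$. The SDP has one block of order 8, one of order 2, and otherwise only scalar blocks. It has independent constraints, strictly feasible points on both sides, and a unique solution.

The same behaviour occurs on a whole ball of block-diagonal points around $z^\nu$. It also occurs for PS-SDP-IPM when its iterates are block diagonal and its inner tolerances are tight enough. Theorem 2 shows that, on a variant of this SDP, it is undecidable whether the limit is maximally complementary.

The construction answers (Q2) negatively for SDP, even for linearly convergent runs. For solvable Linear Programs (LPs) and exact steps the answer is positive, whatever the degeneracy (Theorem 3).

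Linear convergence of the PPM follows from an error bound [18], and such a bound always holds for polyhedral problems [21]; see also [3]. For SDP, sufficient conditions based on strict complementarity or nondegeneracy are known for the augmented Lagrangian method [5], ADMM [13] and PDHG [12]. Kang and Yang [14] study the regions where ADMM is slow, and Ding and Yang [7] study which solution a first-order method selects. Conditions that can be written as first-order formulas in the data and the starting point are decidable. By our result, none of them is both necessary and sufficient for linear convergence of a PPM run.

Finite identification for primal–dual methods is known under nondegeneracy [16]. For degenerate LPs, Lu and Yang [17] bound the time PDHG needs to identify the nondegenerate indices. Theorem 3 treats the degenerate indices of the PPM as well.

Simulating machines by piecewise linear maps is classical [2, 15, 23], and error-tolerant simulations appear in [11]. Lemma 1 below is a variant of those constructions. Neumann [20] proved non-computability results for fixed point iterations of general computable nonexpansive maps. Fearnley and Savani [9] proved that predicting Dantzig's simplex rule is PSPACE-complete. The new difficulty here is that the map cannot be designed freely: it must be the resolvent of one finite convex program, in the Euclidean metric.

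These are worst-case results about asymptotic behaviour. The $t$-th step of the machine takes place at a distance from the solution that is exponentially small in $t$. We make no claim about typical instances or about fixed floating-point precision.

### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm of a point and the operator norm of a linear map. We write $x_+=\max\{x,0\}$ componentwise. A superscript $+$ marks the next iterate. Linear convergence means R-linear convergence.

Our data are block diagonal, and $\mathscr P$ preserves block-diagonal matrices. *All iterates, errors and neighbourhoods are taken in the space of pairs $(X,y)$ with $X$ block diagonal in the pattern of the data.* Constants in $O(\cdot)$ never depend on the iteration index or on the input $\nu$.

## 2 Computational framework

### 2.1 Proximal point method

The map $\mathscr P$ is nonexpansive when $\rho=\delta$, and its fixed points are the primal–dual solutions of (1). If a solution exists and $\sum_k\|z_{k+1}-\mathscr P(z_k)\|<\infty$, then $z_k$ converges to a solution [22].

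Multiplying $\mathscr A,b,C,\rho,\delta$ by one positive number does not change $\mathscr P$. It therefore suffices to treat $\rho=\delta=1$. The last equation in (2) then reads

$$y_i^+=y_i+b_i+\frac{\partial S}{\partial y_i}\bullet X^+.\tag{3}$$

In particular, a scalar block $\ell^Ty\ge0$ with primal variable $x$ gives $x^+=(x-\ell^Ty^+)_+$ and adds $\ell x^+$ to $y^+$.

**Remark 1** PS-SDP-IPM accepts $z_{k+1}$ only when the natural residual of the $k$-th sub-problem is below $\sigma_r^k/\tau_1$, where $\sigma_r$ and $\tau_1$ are parameters [4, Eq. (18)]. For $\rho=\delta$, that sub-problem is a variational inequality with strong monotonicity modulus $\rho$ and Lipschitz constant at most $\rho+\|\mathscr A\|$. By [8, Theorem 2.3.3], the distance to its solution is at most $(1+\rho+\|\mathscr A\|)/\rho$ times the natural residual. Thus the error bound postulated in [4, Eq. (19)] holds, and

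$$\|z_{k+1}-\mathscr P(z_k)\|=O(\sigma_r^k/\tau_1).$$

### 2.2 Counter machines

A counter machine has counters $n_1,\dots,n_l\in\mathbb N$ and instructions $1,\dots,Q$. Instruction $Q>1$ halts. Every other instruction either increments a counter, decrements a counter known to be positive, or branches on whether a counter is zero. It also names the next instruction.

On input $\nu$, the machine starts at instruction 1 with counters $(\nu,0,\dots,0)$. Let $T_\nu\le\infty$ be the number of steps it takes to reach instruction $Q$. Every recursively enumerable set equals $\{\nu:T_\nu<\infty\}$ for some machine [19].

Fix a machine. We use vectors $u=(e,\gamma,p)\in\mathbb R\times\mathbb R^l\times\mathbb R^Q$. The *code* of a configuration has $e=1$ and $\gamma_i=2^{-n_i}$, and $p$ is the unit vector of the current instruction. A branching instruction has two *transitions*, and any other non-halting instruction has one. A transition $\tau$ acts on codes by the linear map

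$$L_\tau(e,\gamma,p)=\big(e,\ (m_i\gamma_i)_i,\ e\,p_\tau\big),\tag{4}$$

where $m_i\in\{\frac12,1,2\}$ and $p_\tau$ is the unit vector of the next instruction.

**Lemma 1** *Let $\varphi(t)=\max\{t,-t/5\}$, applied componentwise. There are rational matrices $W_1,W_2$ such that $\Phi(u):=W_2\varphi(W_1u)$ has the following properties. The column of $W_1$ that multiplies $p_Q$ is zero. If $\bar u$ is the code of a configuration in which transition $\tau$ is taken, then all entries of $W_1\bar u$ have modulus at least 1, and $\Phi(u)=L_\tau u$ whenever $W_1u$ has the same signs as $W_1\bar u$.*

*Proof* To a non-branching instruction $j<Q$ assign the linear form $8p_j-4e$. If $j$ tests counter $i$, assign $16p_j+16\gamma_i-28e$ to its zero branch and $16p_j-16\gamma_i-4e$ to its other branch. At a code, the form $\lambda_\tau$ assigned to $\tau$ is at least 4 if $\tau$ is taken and at most $-4$ otherwise. The entries of $L_\tau\bar u$ lie in $[0,2]$. Hence

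$$\Phi(u)=\sum_\tau\Big[\big(\lambda_\tau(u)\mathbf 1+L_\tau u\big)_+-\big(\lambda_\tau(u)\big)_+\mathbf 1\Big]$$

has the required local behaviour, and none of the forms involves $p_Q$. The identity $t_+=(25\varphi(t)-5\varphi(-t))/24$ puts $\Phi$ in the stated form. □

## 3 The semidefinite program

Choose positive rationals $d,\alpha$ with $3\alpha^2=d^2+d+1$, and set

$$R:=\frac3{(2+d)^2},\qquad r:=\sqrt R.$$

We take $d$ so large that $R\le\frac14$ and $2R^3\|W_i\|<1$ for $i=1,2$. This is possible: the pairs $d=1+(6t-3)/(1-3t^2)$, $\alpha=1+t(d-1)$ solve the equation, and $d\to\infty$ as the rational number $t$ increases to $1/\sqrt3$.

Let $v$ be a vector of the same length as $W_1u$. Define matrices acting on $(u,v)$ by

$$(I+G_1)^{-1}=\begin{bmatrix}\frac12I&R^3W_1^T\\R^3W_1&\frac12I\end{bmatrix},\qquad G_2=\begin{bmatrix}I&0\\0&0\end{bmatrix},$$

$$(I+G_3)^{-1}=\begin{bmatrix}\frac12I&R^3W_2\\R^3W_2^T&\frac12I\end{bmatrix},\qquad G_4=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$

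Each $G_j$ is rational and positive semidefinite. An $LDL^T$ factorization and the four-square theorem give rational matrices $B_j$ with $2B_jB_j^T=G_j$.

**Definition 1** The dual variable is $y=(q,c,\beta,u,v,g)$, where $q,g\in\mathbb R$, $c\in\mathbb R^2$ and $\beta=(\beta_0,\dots,\beta_4)$. Let $\Gamma=\frac\alpha2\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. The dual objective is $b^Ty=-aq$. The matrix $S(y)$ has two non-scalar blocks, the *clock block* and the *slow block*,

$$\begin{bmatrix}aq&(\Gamma c)^T&a\beta^T\\ \Gamma c&dI_2+\sum_{j=0}^4\beta_jF_j&0\\ a\beta&0&dI_5\end{bmatrix},\qquad\begin{bmatrix}\beta_0&g\\g&1\end{bmatrix},$$

and the following scalar blocks.

| Name | Entry of $S(y)$ | Primal variable |
|---|---|---|
| gate $j=1,\dots,4$ | $\beta_j\pm\ell^T(u,v)$ for each column $\ell$ of $B_j$ | $x_{\ell,\pm}$ |
| rectifiers | $2v_i$ for each $i$ | $x_{\rm r}$ |
| follower | $\omega(\beta_0-g)$, with $\omega=2/R$ | $x_{\rm f}$ |
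| trigger | $2\beta_0-g-p_Q$ | $x_{\rm t}$ |

The rational number $a>0$ and the rational symmetric $2\times2$ matrices $F_j$ are fixed in Sect. 5.

We write $x$ for the vector of all scalar primal variables and $Z$ for the primal slow block. The primal clock block is

$$\begin{bmatrix}1+\chi&(\xi,\zeta)^T\\(\xi,\zeta)&Y\end{bmatrix},\qquad \xi\in\mathbb R^2,\quad\zeta\in\mathbb R^5.$$

The parts have the following roles. The pair $(\xi,c)$ spirals to zero. The curvature of the cone turns this spiral into signals $\beta_j$ with a sign pattern of period six, which open the gates in turn. In each period the gates and rectifiers replace $u$ by $R^6\Phi(u)$. The follower keeps $g$ small and positive. When the machine halts, the trigger makes $g$ negative, and from that side $g$ can return to zero only slowly.

**Lemma 2** *For all $a>0$ and $F_j$, the SDP has a unique solution $z^*$. It is given by $y=0$ and $(\chi,\xi,\zeta,Y,Z,x)=0$. Both problems are strictly feasible, and $\mathscr A$ is surjective.*

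*Proof* The point $z^*$ is feasible and complementary, so the optimal value is zero.

A dual solution therefore has $q=0$. The clock block then forces $c=0$ and $\beta=0$. Gates 2 and 4 force $u=0$ and $v=0$, and the slow block forces $g=0$.

A primal solution is complementary to $S(0)$, so $Y,\xi,\zeta,Z_{12},Z_{22}$ vanish. The constraint of $q$ gives $\chi=0$. The constraints of $\beta$ now state that positive combinations of $Z_{11}$, $x_{\rm f}$, $x_{\rm t}$ and the gate variables vanish, so all these variables are zero. The constraints of $v$ give $x_{\rm r}=0$.

If the primal were not strictly feasible, separation would give $y\ne0$ with $\mathscr A^Ty\preceq0$ and $b^Ty\ge0$. If the dual were not, it would give $0\neq X\succeq0$ with $\mathscr AX=0$ and $C\bullet X\le0$. Either direction would produce a second solution. So would a nonzero $y$ with $\mathscr A^Ty=0$. □

## 4 Preliminary results: the scalar blocks

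In this section $\beta$ is treated as an external input. The scalar entries of $S(y)$ have the form $\Lambda\beta+L(u,v,g)$. For $w=(u,v,g,x)$, let $\mathscr J(w;\beta)$ be the solution $w^+$ of

$$x^+=\big(x-\Lambda\beta-L(u^+,v^+,g^+)\big)_+,\qquad (u^+,v^+,g^+)=(u,v,g)+L^Tx^+.\tag{5}$$

This is a proximal step for a homogeneous LP, taken from the point $w-(0,\Lambda\beta)$. Thus $\mathscr J$ is single valued, nonexpansive in $w$, and positively homogeneous in $(w,\beta)$. Moreover,

$$\|\mathscr J(w;\beta)\|\le\|w\|+\|\Lambda\|\|\beta\|.\tag{6}$$

The schedule of the gates is described by four sequences of period six. Gate $j$ is called *open* at step $k$ if $\pi_j(k)=0$.

| $k \bmod 6$ | 1 | 2 | 3 | 4 | 5 | 0 |
|---|---|---|---|---|---|---|
| $\pi_1$ | 0 | 1 | 3 | 4 | 3 | 1 |
| $\pi_2$ | 1 | 0 | 0 | 1 | 2 | 2 |
| $\pi_3$ | 4 | 3 | 1 | 0 | 1 | 3 |
| $\pi_4$ | 1 | 2 | 2 | 1 | 0 | 0 |

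For each $j$, the expression $\pi_j(k+1)-\pi_j(k)+\pi_j(k-1)$ is constant. Hence

$$\pi_j\in\mathscr V:=\operatorname{span}\{1,\ \cos(k\pi/3),\ \sin(k\pi/3)\}.$$

Suppose that, after a step, the variables of the open gate $j$ are positive, while the other gate variables and $x_{\rm t}$ vanish. Put $\mu=\sum_\ell\ell\,(x_{\ell,+}-x_{\ell,-})$, summing over the columns of $B_j$. Then (5) gives

$$\begin{gathered}(u^+,v^+)=(u,v)+\mu^++(0,2x_{\rm r}^+),\\ \mu^+=\mu-G_j(u^+,v^+),\qquad x_{\rm r}^+=(x_{\rm r}-2v^+)_+.\end{gathered}\tag{7}$$

We call (7) an *ideal step*, with the convention that $\mu=0$ when gate $j$ was closed in the preceding step. Eliminating $\mu^+$ leaves a strongly monotone complementarity system, so an ideal step is a Lipschitz map.

**Lemma 3** *Let $\bar u$ be the code of a non-halting configuration. If $(u,v,x_{\rm r})$ is close enough to $(\bar u,0,0)$, uniformly in $\bar u$, then ideal steps $1,\dots,6$ lead to a point $(u',0,0)$ with*

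$$u'=R^6\Phi(u)+O(\|(v,x_{\rm r})\|).$$

*From $(\bar u,0,0)$ itself, the coordinate $p_Q$ is zero after steps 1–3. After steps 4–6 it equals the corresponding coordinate of $R^6\Phi(\bar u)$.*

*Proof* First let $v=x_{\rm r}=0$, and put $h=R^3W_1u$. Step 1 gives $v^+=h+x_{\rm r}^+$. A coordinate with $h_i>0$ therefore has $(v_i,x_{{\rm r},i})=(h_i,0)$ after each of steps 1–3. For a coordinate with $h_i<0$, the values after these three steps are

$$|h_i|\,(-\tfrac13,\tfrac23),\qquad |h_i|\,(\tfrac15,\tfrac4{15}),\qquad |h_i|\,(\tfrac15,0).$$

So $v=\varphi(h)$ after step 3.

Step 2 halves $u$ and leaves $\mu$ equal to minus the new value of $(u,0)$. Step 3 then gives $u=0$. Step 4 gives $u=R^3W_2\varphi(h)=R^6\Phi(u)$ and halves $v$. Steps 5 and 6 erase $v$ in the same way as steps 2 and 3 erased $u$, and the rectifier variables stay zero. The statement on $p_Q$ follows because its column in $W_1$ is zero.

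At $u=\bar u$ we have $|h_i|\ge R^3$. Hence $x_{\rm r}-2v^+$ is negative in steps 3–5, with a uniform margin. By Lipschitz continuity, $x_{\rm r}^+=0$ in these steps for all nearby starting points. Step 6 then still returns $v=x_{\rm r}=0$ exactly. The estimate for $u'$ also follows from Lipschitz continuity. □

Define the target signals

$$\bar\beta_0(k)=\eta:=R^3/10,\qquad \bar\beta_j(k)=\Theta\big(7R^{-2}\pi_j(k)-1\big)\quad(j=1,\dots,4),\tag{8}$$

and the constants

$$\bar g=\frac{\eta}{1+(1-R)^2/4},\qquad \bar x_{\rm f}=\frac{1-R}2\,\bar g.$$

Let $w^\nu$ be the vector in which $u$ is the code of the initial configuration, $g=\bar g$, $x_{\rm f}=\bar x_{\rm f}$, and all other entries are zero. Put $k_\nu=6T_\nu-2$.

**Lemma 4** *There are a rational $\Theta>0$ and constants $K$ and $\vartheta\in(0,\eta/2)$, all independent of $\nu$, with the following property. Let $k\le k_\nu$. Suppose that $\|\hat w_0-w^\nu\|\le\vartheta2^{-\nu}$ and that, for $1\le i\le k$,*

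$$\|\hat\beta_i-\bar\beta(i)\|\le\vartheta,\qquad\|\hat w_i-\mathscr J(\hat w_{i-1}/R;\hat\beta_i)\|\le\vartheta2^{-\nu-i}.$$

*Then $\|\hat w_k\|\le K$. If $k=k_\nu$, then also $\hat g_k\le-\eta$.*

*Proof* We drop the hats. We show by induction that, at every step $i<k_\nu$, the value of $\mathscr J$ has the following pattern: the variables of the open gate and $x_{\rm f}$ are positive, and the other gate variables and $x_{\rm t}$ vanish. Since (5) has a unique solution, it suffices to solve it under this pattern and then check the signs. The constants in $O(\cdot)$ below are independent of $\Theta$ and $\vartheta$.

*Registers.* Under the pattern, step $i$ divides $(u,v,x_{\rm r},\mu)$ by $R$ and applies an ideal step, up to an error $O(\vartheta2^{-\nu-i})$. As long as the earlier $u_{6t}$ are close to the corresponding codes, Lemma 3 gives

$$\|(v,x_{\rm r})_{6t}\|=O(\vartheta2^{-\nu-6t}),\qquad u_{6t+6}=\Phi(u_{6t})+O(\vartheta2^{-\nu-6t}).$$

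The errors in $(v,x_{\rm r})$ do not accumulate, because an ideal period erases these variables exactly.

By Lemma 1, errors in $u$ propagate through the maps (4). Errors in $e$ add up, and errors in $p$ are forgotten after one period. An error in $\gamma_j$ made at machine time $t$ is multiplied, up to machine time $t'$, by $2^{n_j(t)-n_j(t')}\le2^{\nu+t}$. Since $\sum_t2^{t}2^{-6t}<\infty$, every $u_{6t}$ is within $O(\vartheta)$ of the correct code. For small $\vartheta$, this maintains the closeness assumed above.

In particular, $(u,v,x_{\rm r})$ is bounded independently of $\Theta$, and $p_Q=O(\vartheta)$ before step $k_\nu$.

*Gates.* Choose a rational $\Theta\geq1$ such that $|\ell^T(u,v)|\le\Theta/4$ throughout. When a gate is open, its variables are divided by $R$ and then increased by amounts in $[\Theta/2,3\Theta/2]$. A gate is open for at most two consecutive steps, and it starts from values $O(\vartheta)$. For small $\vartheta$, its variables therefore lie in $(0,4\Theta/R)$.

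When a gate is closed, the argument of the positive part in (5) is at most

$$5\Theta R^{-2}-\Theta(7R^{-2}-\tfrac32)<0.$$

So its variables vanish.

*Follower and trigger.* Under the pattern,

$$\begin{bmatrix}1&-\omega\\ \omega&1\end{bmatrix}\begin{bmatrix}x_{\rm f}^+\\g^+\end{bmatrix}=\frac1R\begin{bmatrix}x_{\rm f}\\g\end{bmatrix}-\begin{bmatrix}\omega\beta_0\\0\end{bmatrix}.$$

For $\beta_0=\eta$, the fixed point is $(\bar x_{\rm f},\bar g)$. The inverse of the matrix has norm at most $R/2$, so $(x_{\rm f},g)$ stays within $O(\vartheta)$ of this point. Hence $x_{\rm f}^+>0$. Also $2\beta_0-g^+-p_Q^+\ge\eta-O(\vartheta)$, while the old value of $x_{\rm t}$ is $O(\vartheta)$. Hence $x_{\rm t}^+=0$.

This completes the induction and bounds $w_k$ for $k<k_\nu$. Inequality (6) extends the bound to $k=k_\nu$.

*The halting step.* Let $k=k_\nu$, and first perform this step with the trigger block deleted. The preceding analysis applies and gives $g^+>0$ and $p_Q^+=R^2+O(\vartheta)$.

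The actual step is the same map, applied after subtracting $x_{\rm t}^+$ from the inputs $g$ and $p_Q$. By nonexpansiveness, this changes $g^++p_Q^+$ by at most $2x_{\rm t}^+$. The trigger row of (5) therefore gives

$$x_{\rm t}^+\ge R^2-2\eta-2x_{\rm t}^+-O(\vartheta).$$

Consequently, for small $\vartheta$,

$$g_k\le \frac{g_{k-1}}R-x_{\rm t}^++\vartheta\le\frac\eta R-\frac{R^2-2\eta}3+O(\vartheta)\le-\eta.\qquad\square$$

## 5 The clock block and the simulation

### 5.1 Choice of the remaining data

Consider the linear recursion

$$(1+d)\xi^+=\xi-\Gamma c^+,\qquad c^+=c+2\Gamma\xi^+.\tag{9}$$

Since $2\Gamma^2=\alpha^2I$, each pair $(\xi_i,(\Gamma c)_i/\alpha)$ is multiplied by the inverse of $\begin{bmatrix}1+d&\alpha\\-\alpha&1\end{bmatrix}$. This matrix has trace $2+d$ and determinant $(2+d)^2/3$. So (9) is diagonalizable, with eigenvalues $re^{\pm i\pi/6}$.

Write the orbit that starts at $\xi=(1,0)$, $\Gamma c=(0,\alpha)$ as $r^k(\bar\xi(k),\bar c(k))$. The sequences $\bar\xi_1,\bar\xi_2$ are independent combinations of $\cos(k\pi/6)$ and $\sin(k\pi/6)$. Hence $\bar\xi_1^2$, $\bar\xi_1\bar\xi_2$ and $\bar\xi_2^2$ form a basis of $\mathscr V$. These three sequences take rational values.

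Next put

$$N_a=\begin{bmatrix}1+d&a\\-2a&1\end{bmatrix}^{-1},\qquad K_1=\frac\vartheta R+1+\|\Lambda\|\Big(\frac KR+\|\Lambda\|\max_k\|\bar\beta(k)\|\Big).$$

Since $\|N_a\|\to0$ as $a\to\infty$, we can fix a rational $a\ge2/R$ with

$$\|N_a\|\|\Lambda\|^2\le\tfrac12,\qquad\|N_a\|K_1\le\vartheta/4.\tag{10}$$

**Lemma 5** *There are rational sequences $\bar\zeta_j\in\mathscr V$ and rational symmetric matrices $F_j$, $j=0,\dots,4$, such that*

$$\begin{bmatrix}\bar\zeta_j(k)\\\bar\beta_j(k)\end{bmatrix}=N_a\begin{bmatrix}\bar\zeta_j(k-1)/R\\ \bar\beta_j(k-1)/R+\bar\xi(k)^TF_j\bar\xi(k)\end{bmatrix}\quad\text{for all }k.\tag{11}$$

*Proof* After multiplication by $N_a^{-1}$, the first equation is

$$(1+d)\bar\zeta_j(k)-\bar\zeta_j(k-1)/R=-a\bar\beta_j(k).$$

The shift has eigenvalues $1$ and $e^{\pm i\pi/3}$ on $\mathscr V$, and $(1+d)R<1$. So this equation has a unique solution in $\mathscr V$, which is rational. The second equation then asks that $\bar\xi^TF_j\bar\xi$ equal a given rational element of $\mathscr V$. This determines $F_j$. □

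The SDP is now completely specified.

**Definition 2** Fix a small rational $\varepsilon>0$. For an input $\nu$, put $s_k=\varepsilon2^{-\nu}r^k$. The starting point $z^\nu$ is given by

$$(\xi,c)=s_0(\bar\xi(0),\bar c(0)),\qquad(\zeta,\beta)=s_0^2(\bar\zeta(0),\bar\beta(0)),\qquad w=s_0^2w^\nu,$$

$$\chi=q=0,\qquad Y=(\xi,\zeta)(\xi,\zeta)^T,\qquad Z=0.$$

A sequence $(z_k)$ is *$\nu$-admissible* if

$$\|z_0-z^\nu\|\le s_0^3,\qquad\|z_k-\mathscr P(z_{k-1})\|\le s_k^3\quad(k\ge1).$$

The entries of $z^\nu$ are fixed rational polynomials in $2^{-\nu}$. By Remark 1, a block-diagonal run of PS-SDP-IPM that starts within $s_0^3$ of $z^\nu$ is $\nu$-admissible, provided $\sigma_r\le r^3$ and $\tau_1$ is at least a suitable constant times $8^\nu$.

### 5.2 A model for the proximal step

The *model step* $z\mapsto z^\circ$ computes $(\xi^\circ,c^\circ)$ by (9), and the other variables by

$$\begin{aligned}
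&\chi^\circ=\chi-aq^\circ+d\|\xi^\circ\|^2,&&q^\circ=q+a\chi^\circ,\\
&(1+d)\zeta^\circ=\zeta-a\beta^\circ,&&\beta^\circ=\beta+2a\zeta^\circ+(\xi^{\circ T}F_j\xi^\circ)_j+\Lambda^Tx^\circ,\\
&w^\circ=\mathscr J(w;\beta^\circ),&&Z^\circ=0,\qquad Y^\circ=\frac{(\xi^\circ,\zeta^\circ)(\xi^\circ,\zeta^\circ)^T}{1+\chi^\circ}.
\end{aligned}\tag{12}$$

Once $\xi^\circ$ is known, the equations for $(\chi^\circ,q^\circ,\sqrt2\zeta^\circ,\beta^\circ,w^\circ)$ describe the resolvent of a maximal monotone operator that has the origin as a zero. They have a unique solution, whose norm is $O(\|(\chi,q,\zeta,\beta,w)\|+\|\xi^\circ\|^2)$.

**Lemma 6** *Suppose that $(\xi,c)=O(s)$ and $(\chi,q,\zeta,\beta,w,Y)=O(s^2)$. Suppose also that the slow block of $S(y^\circ)$, minus $Z$, is positive semidefinite. Then $\|\mathscr P(z)-z^\circ\|=O(s^3)$ for small $s$.*

*Proof* Put $f=(\xi^\circ,\zeta^\circ)/(1+\chi^\circ)$. Let $H$ be the lower right $7\times7$ part of the clock block of $S(y^\circ)+X^\circ-X$. Then $f=O(s)$ and $H=dI+O(s^2)\succ0$. The matrix

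$$\tilde S=\begin{bmatrix}f^THf&-f^TH\\-Hf&H\end{bmatrix}\succeq0$$

is complementary to the clock block $(1+\chi^\circ)(1,f)(1,f)^T$ of $X^\circ$.

By (9) and (12), the clock block of $S(y^\circ)+X^\circ-X$ differs from $\tilde S$ only in its first row and column. The difference in the corner is $d\|\xi^\circ\|^2-f^THf=O(s^4)$. Below the corner it is $Hf-d(\xi^\circ,\zeta^\circ)=O(s^3)$.

The cone conditions of all the other blocks hold exactly. Equation (3) holds exactly too, except in the rows of $\beta$. There, replacing the leading $2\times2$ part of $Y^\circ$ by $\xi^\circ\xi^{\circ T}$ causes an error $O(s^4)$.

Thus $z^\circ=\mathscr P(z')$ for some $z'$ with $\|z'-z\|=O(s^3)$. The claim follows because $\mathscr P$ is nonexpansive. □

**Proposition 1** *If $\varepsilon$ is small enough, independently of $\nu$, then every $\nu$-admissible sequence satisfies*

$$\|z_k-z^*\|=O(s_k),\qquad\|Z_k\|=O(s_k^3)\qquad\text{for }k\le k_\nu.$$

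*If $k_\nu<\infty$, then $g_{k_\nu}\le-\eta s_{k_\nu}^2$.*

*Proof* A hat denotes division by $s_k$ for $\xi_k$ and $c_k$, and division by $s_k^2$ for all the other variables. Let $z_k^\circ$ be the model step from $z_{k-1}$. We prove the following statements by induction on $k\le k_\nu$, for a constant $K_2$ independent of $\varepsilon$.

1. $\|(\hat\xi_k,\hat c_k)-(\bar\xi(k),\bar c(k))\|\le\varepsilon$.
2. $\|(\hat\zeta_k,\hat\beta_k)-(\bar\zeta(k),\bar\beta(k))\|\le\vartheta$.
3. The vectors $\hat w_0,\dots,\hat w_k$ and the inputs $\hat\beta_1^\circ,\dots,\hat\beta_k^\circ$ satisfy the hypotheses of Lemma 4.
4. $\|(\hat\chi_k,\hat q_k)\|\le K_2$, $\|\hat Y_k\|\le K_2$ and $\|\hat Z_k\|\le\eta R/4$.

They hold at $k=0$. Assume that they hold up to $k-1$.

Statement 1 gives $\hat\xi_k^\circ=\bar\xi(k)+O(\varepsilon)$. For small $\varepsilon$, the normalized quadratic terms in the $\beta$-equation of (12) therefore differ from those in (11) by a vector of norm at most 1.

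Let $D=(\hat\zeta_k^\circ,\hat\beta_k^\circ)-(\bar\zeta(k),\bar\beta(k))$. Lemma 4 and (6) give

$$\|\hat x_k^\circ\|\le K/R+\|\Lambda\|\big(\|\bar\beta(k)\|+\|D\|\big).$$

Subtracting (11) from the normalized equations (12), we obtain

$$\|D\|\le\|N_a\|\big(K_1+\|\Lambda\|^2\|D\|\big).$$

By (10), $\|D\|\le\vartheta/2$.

Now consider the slow block of $S(y_k^\circ)$, minus $Z_{k-1}$. Its first diagonal entry is at least $\eta s_k^2/4$. Its off-diagonal entry is $O(s_k^2)$, and its second diagonal entry is $1+O(s_k^2)$. So it is positive definite. Lemma 6 and admissibility give

$$\|z_k-z_k^\circ\|=O(s_k^3).\tag{13}$$

After normalization, the error (13) is $O(s_k^2)$ in $(\hat\xi,\hat c)$. The normalized recursion (9) has bounded powers, so the accumulated error is $O(\sum_is_i^2)=O(\varepsilon^2)$. This proves statement 1.

In the other variables, the normalized error is $O(s_k)=O(\varepsilon2^{-\nu-k})$, because $r\le\frac12$. For small $\varepsilon$, this proves statements 2 and 3 and the bounds on $Z_k$.

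Finally, $a\ge2/R$ gives

$$\|(\hat\chi_k^\circ,\hat q_k^\circ)\|\le K_2/2+d\|\hat\xi_k^\circ\|^2/a,$$

and $\hat Y_k^\circ=\hat\xi_k^\circ\hat\xi_k^{\circ T}+O(s_k)$. Statement 4 follows if $K_2$ is chosen large in terms of $d$ and $\max_k\|\bar\xi(k)\|$, and $\varepsilon$ is then taken small.

The proposition follows from statements 1–4, (13) and Lemma 4. □

## 6 Convergence rate and undecidability

Every admissible sequence converges to $z^*$, by Sect. 2.1 and Lemma 2. Nonexpansiveness also gives $\|z_k-z^*\|=O(\varepsilon)$ for all $k$. It remains to see what happens once $g$ is negative. Put

$$V(z):=-g-|Z_{12}|.$$

**Lemma 7** *If $V(z)>0$ and $\|z-z^*\|\le\frac1{12}$, then*

$$V(\mathscr P(z))\ge\big(1-6\|z-z^*\|\big)\,V(z).$$

*Proof* In the slow block, the $(1,2)$ entry of $X^+S^+=0$ reads

$$Z_{11}^+(g^++Z_{12}^+-Z_{12})+Z_{12}^+(1+Z_{22}^+-Z_{22})=0.$$

Hence $Z_{12}^+=\theta(Z_{12}-g^+)$, where

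$$0\le\theta:=\frac{Z_{11}^+}{1+Z_{11}^++Z_{22}^+-Z_{22}}\le2\|z-z^*\|\le\frac16.$$

By (3),

$$g^+=g+2Z_{12}^+-\omega x_{\rm f}^+-x_{\rm t}^+\le g+2Z_{12}^+.$$

Therefore $-(1+2\theta)g^+\ge-g-2\theta|Z_{12}|>0$. It follows that

$$\begin{aligned}V(\mathscr P(z))&\ge(1-\theta)(-g^+)-\theta|Z_{12}|\\&\ge(1-3\theta)(-g)-3\theta|Z_{12}|\ \ge\ (1-3\theta)V(z).\qquad\square\end{aligned}$$

**Theorem 1** *Let $\rho=\delta>0$ be rational, and let a counter machine be given. There is a rational block-diagonal SDP (1), with one block of order 8, one of order 2 and otherwise scalar blocks, that has the following properties. Both problems are strictly feasible, $\mathscr A$ is surjective, and the solution $z^*$ is unique. For every $\nu$, every $\nu$-admissible sequence (Definition 2, with a suitable fixed $\varepsilon$) converges to $z^*$, and:*

1. *if the machine does not halt on input $\nu$, then $\|z_k-z^*\|=O(2^{-k})$ for all $k$;*
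2. *if it halts after $T_\nu$ steps, then the same bound holds for $k\le6T_\nu-2$, but*
$$\sum_{k=0}^\infty\|z_k-z^*\|=\infty.$$

*Proof* By Lemma 2 and Proposition 1, only the divergence of the series remains to be shown. Let $\kappa=k_\nu<\infty$. For small $\varepsilon$, Proposition 1 gives $V(z_\kappa)\ge\eta s_\kappa^2/2$. Define

$$P_k=\prod_{i=\kappa}^{k-1}\big(1-6\|z_i-z^*\|\big).$$

For small $\varepsilon$ every factor is at least $\frac12$, so $P_k\ge2^{-(k-\kappa)}$.

The function $V$ is 2-Lipschitz. As long as $V$ stays positive, Lemma 7 and admissibility give

$$\frac{V(z_k)}{P_k}\ge V(z_\kappa)-2\sum_{i>\kappa}2^{i-\kappa}s_i^3\ge\frac{\eta s_\kappa^2}2-s_\kappa^3\ge\frac{\eta s_\kappa^2}4.$$

Here we used $2r^3\le\frac14$. By induction, the inequality holds for all $k\ge\kappa$.

Since $V(z_k)\to V(z^*)=0$, we conclude that $P_k\to0$. Hence $\sum_k\|z_k-z^*\|=\infty$. □

**Corollary 1** *For every rational $\rho=\delta>0$ there is one SDP as in Theorem 1 with the following properties. Let $\mathscr L$ be the set of block-diagonal starting points from which the exact PPM converges linearly.*

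1. *No algorithm decides whether a rational point belongs to $\mathscr L$, even if the point is promised not to lie on the boundary of $\mathscr L$.*
2. *No semialgebraic set coincides with $\mathscr L$ up to a set of measure zero.*

*Proof* Take a machine whose halting set $E$ is not recursive. By Theorem 1, $z^\nu$ is interior to $\mathscr L$ when $\nu\notin E$, and interior to the complement of $\mathscr L$ when $\nu\in E$. The point $z^\nu$ is computable from $\nu$, which proves item 1.

Suppose that a semialgebraic set agreed with $\mathscr L$ almost everywhere. The interior $\mathscr U$ of its closure is semialgebraic, and $z^\nu\in\mathscr U$ exactly when $\nu\notin E$. Write $z^\nu=\psi(2^{-\nu})$ with $\psi$ polynomial. The set $\psi^{-1}(\mathscr U)$ is a finite union of intervals, so $E$ would be finite or cofinite. This is a contradiction. □

The same mechanism applies to the choice of the limit. Recall that a solution is *maximally complementary* if $X$ and $S(y)$ have the largest ranks attained on the solution set.

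**Theorem 2** *For every rational $\rho=\delta>0$ there is a rational SDP, strictly feasible on both sides, for which the following problem is undecidable: given a rational starting point, is the limit of the exact PPM maximally complementary?*

*Proof* Take a machine with non-recursive halting set. In Definition 1, replace the slow block by the scalar block $1+g$, and keep the name $Z$ for its primal variable.

The proof of Lemma 2 shows that the primal solution is unique. It also shows that the dual solutions are the vectors with $g\in[-1,0]$ and all other entries zero. Both solution sets are bounded, which gives strict feasibility as before. A solution is maximally complementary exactly when $-1<g<0$.

Let $z^*$ be the solution with $g=0$. Lemma 6 and Proposition 1 remain valid, because the hypothesis on the slow block now holds trivially near $z^*$. If the machine does not halt on $\nu$, the iterates from $z^\nu$ converge to $z^*$, which is not maximally complementary.

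If it halts, then $g_{k_\nu}<0$. All iterates stay within $O(\varepsilon)$ of $z^*$, so $Z_k=0$ throughout. By (3), $g_k$ is nonincreasing. Its limit therefore lies in $(-1,0)$. □

**Remark 2** In an exact non-halting run, the sign conditions on the gates in Lemma 4 hold with margins of order $s_k^2$, while the model error is $O(s_k^3)$. The true gate variables therefore switch between zero and positive values forever. Thus the solutions of the sub-problems never settle on one face, although they converge linearly. This answers (Q2) negatively for SDP.

## 7 On the linear programming case

All but two blocks of our SDP are scalar, so it is natural to ask whether an LP could sustain the same switching. It cannot. In this section $x$, $c$ and $A$ refer to the LP

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$

and $s_k=c-A^Ty_k+\rho(x_k-x_{k-1})$ is the slack in (2).

**Theorem 3** *Suppose that the LP has a solution, and let $\rho,\delta>0$. Let $(x_k,y_k,s_k)$ be the exact PPM iterates from any starting point, with limit $(x^*,y^*,s^*)$. Then, for all large $k$,*

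$$\operatorname{supp}x_k=\operatorname{supp}x^*,\qquad\operatorname{supp}s_k=\operatorname{supp}s^*.$$

*In particular, every late proximal step amounts to one linear solve with a fixed matrix.*

*Proof* After rescaling the variables, we may take $\rho=\delta=1$. The iterates converge linearly [18, 21].

Let $B=\operatorname{supp}x^*$, and let $D$ be the set of indices with $x_j^*=s_j^*=0$. Choose $k_0$ such that, for $k\ge k_0$, the entries of $x_k$ and $s_k$ that have a positive limit are positive. By complementarity, their partners vanish. We must show that $x_{D,k}$ and $s_{D,k}$ are eventually zero.

Put $f_k=(x_{B,k}-x_B^*,\ y_k-y^*)$ and $w_k=(f_k,x_{D,k})$. For $k\ge k_0$, the equations (2) become

$$(I+M)w_{k+1}=w_k+(0,s_{D,k+1}),\qquad M=\begin{bmatrix}M_0&-L^T\\L&0\end{bmatrix},\tag{14}$$

where $M_0=\begin{bmatrix}0&-A_B^T\\A_B&0\end{bmatrix}$ and $L=[\,0\ \ {-A_D^T}\,]$. The matrix $M$ is skew-symmetric.

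*Step 1: removing the part that the indices in $D$ do not see.* The subspace $U=\bigcap_{i\ge0}\ker(LM_0^i)$ and its orthogonal complement are invariant under $M_0$, and the range of $L^T$ lies in $U^\perp$. We may therefore replace $f_k$ by its projection onto $U^\perp$ without changing (14).

Let $n'$ be the length of $f_k$, and put $a_k=\|x_{D,k}\|_1+\|s_{D,k}\|_1$. For $1\le i\le n'$, the two block rows of (14) give

$$L(I+M_0)^{-i}f_k=Lf_{k+i}+O(a_{k+1}+\dots+a_{k+i})=O(a_k+\dots+a_{k+i}).$$

By the Cayley–Hamilton theorem, the common kernel of these $n'$ linear maps is $U$. Hence

$$\|w_k\|=O(a_k+\dots+a_{k+n'}).\tag{15}$$

*Step 2: a generating function.* Let $t_0\in(1,\infty]$ be the radius of convergence of $\sum_k\|w_k\|t^k$. For $1<t<t_0$ and $k\ge k_0$, define

$$W=\sum_{i\ge1}t^iw_{k+i},\qquad\Sigma=\sum_{i\ge1}t^i(0,s_{D,k+i}).$$

Summing (14) gives $((1-t)I+M)W=tw_k+\Sigma$. We have $W^TMW=0$. We also have $W^T\Sigma\ge0$, since all $x_{D,i}$ and $s_{D,i}$ are nonnegative. Taking the inner product with $W$ yields

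$$\|W\|\le\frac t{t-1}\|w_k\|,\qquad\|\Sigma\|\le(t-1+\|M\|)\|W\|+t\|w_k\|.\tag{16}$$

*Step 3: the radius is infinite.* By nonnegativity, $\sum_{i\ge1}t^ia_{k+i}=O(\|W\|+\|\Sigma\|)$. Suppose that $t_0<\infty$, and let $t\uparrow t_0$. Then (15) and (16) give a constant $K'$ such that

$$\sum_{i\ge1}t_0^i\|w_{k+i}\|\le K'\|w_k\|\qquad(k\ge k_0).$$

The tails $b_k=\sum_{j\ge k}t_0^j\|w_j\|$ are thus finite and satisfy $b_{k+1}\le K'(b_k-b_{k+1})$. So they decay geometrically, which contradicts the definition of $t_0$. Hence $t_0=\infty$.

Finally, take $k=k_0$ and let $t\to\infty$ in (16). Then $W$ is bounded and $\Sigma=O(t)$. The $D$-components of both series have nonnegative coefficients. Therefore $x_{D,k}=0$ for $k>k_0$, and $s_{D,k}=0$ for $k>k_0+1$. □

## 8 Conclusions

On a solvable LP, the exact proximal iteration eventually becomes a fixed affine recursion, however degenerate the problem is. Adding one semidefinite block of order 8 and one of order 2 lets it simulate an arbitrary counter machine. Linear convergence from a given point then becomes undecidable, even with independent constraints, strict feasibility and a unique solution.

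A rate theory for the PPM on SDP must therefore rely on sufficient conditions, or on statements that hold for all starting points. Our proof needs exact steps or very tight inner tolerances, and our instance has no strictly complementary solution. It remains open whether the linear rate is still undecidable when such a solution exists, and whether the analogous statements hold for ADMM and PDHG.
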